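# Computing MAX on data streams: a short and complete proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henzinger, Raghavan and Rajagopalan used the *MAX* problem on graphs with $k$ layers of $n$ nodes to separate one pass over a data stream from several. We give a short, self-contained proof of their theorem for all $k\ge2$ and $n\ge6$. One pass requires $\Omega(kn^2)$ bits and $P$ passes require $\Omega(kn/P)$ bits, for Monte Carlo algorithms with any fixed error below $1/2$. When edge multiplicities are polynomial in $n$, $O(kn^2)$ bits suffice in one pass and $O(\lceil kn/P\rceil\log n)$ bits suffice in $P\ge2$ passes. Both lower bounds come from one graph and one counting lemma, and no result from communication complexity is assumed.

## 1 Overview

We reprove the first main result of [HRR98], its Theorem 1, including the Monte Carlo form of its lower bounds.

### 1.1 Motivation

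That theorem shows that a second pass can reduce the workspace from quadratic to nearly linear in $n$. It makes four claims, but the proof in [HRR98] covers only part of them. The one-pass lower bound is derived for two layers from a quoted communication bound, and the construction for $k$ layers is omitted. The $P$-pass algorithm is described only for $P=2$. No argument is given for the $P$-pass lower bound.

The natural way to supply this last bound is to quote the randomized lower bound for set disjointness, which would then be the hardest part of the proof. We show that it follows in a few lines from the counting lemma that the one-pass bound needs anyway.

### 1.2 Scope of the present work

The input is a stream listing the edges of a directed multigraph. Its nodes are known in advance and form layers $V_1,\dots,V_k$, with $n=\max_i|V_i|$. Each edge leads from some $V_i$ to $V_{i+1}$. The *weight* of a node is its outdegree if it lies in $V_1$, and its indegree otherwise.

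**The *MAX* problem.** Start at a heaviest node $u_1$ of $V_1$, and move repeatedly from $u_i$ to a heaviest out-neighbor $u_{i+1}$. Report $u_k$.

We consider inputs on which this walk reaches $V_k$. Our algorithms break ties by node name, and our lower bounds hold however ties are broken. The upper bounds assume edge multiplicities $n^{O(1)}$, so that a weight fits in $O(\log n)$ bits. This assumption is implicit in [HRR98].

### 1.3 Definitions

**Workspace.** An algorithm with workspace $S$ keeps $S$ bits between consecutive edges. Its updates may depend on these bits, the current edge, the pass number, and a random string $\rho$ that is stored free of charge. The final memory and $\rho$ determine the output. (Charging for the current edge and the pass number would add $O(\log kn)$ bits to our algorithms.)

**Monte Carlo algorithms.** An algorithm has *error* $\epsilon$ if on every input it is wrong with probability at most $\epsilon$. Lower bounds for these algorithms also cover deterministic ones.

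**Notation.** We identify sets with bit-vectors and write $\Delta$ for Hamming distance. Logarithms are binary. We put $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$, and note that $H(\eta)<1$ for $0<\eta<1/2$.

### 1.4 Related previous work

The use of communication bounds for data streams goes back to [AMS96]. From [HRR98] we take the two-pass algorithm and the idea of steering the walk by padding degrees. Lemma 2 below is classical. It is the converse part of Shannon's rate-distortion theorem for fair bits [Sha59], and it underlies the one-way bound for probing a bit-vector [Abl96, Nay99].

The linear bound for disjointness is due to Kalyanasundaram and Schnitger [KS92], and Razborov [Raz92] simplified its proof. Later proofs use information theory:

- Bar-Yossef, Jayram, Kumar and Sivakumar [BJKS04] combine a direct sum theorem for conditional information with Hellinger distance.
- The textbook proof [RY20] uses mutual information and Pinsker's inequality.
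- Kamath, Price and Woodruff [KPW21] work with total variation distance, but keep the direct sum theorem and add a simulation by "clean" protocols.
- Yang and Zhang [YZ23] use an entropy increment argument.

Kaibel and Weltge [KW15] give a half-page combinatorial proof for nondeterministic protocols, which does not cover two-sided error.

Our proof of Lemma 3 takes its input distribution and its conditioning from [BJKS04]. Its inequality (1) is a weighted form of the key observation in [KW15], and is close to the total variation estimates in [KPW21]. Gavinsky [Gav16] bounds the coordinate biases of a large rectangle by a tail estimate, in a similar spirit.

The simplification here is to measure a transcript only by how often it lets us *guess* an input bit. Guessing errors add over coordinates by linearity of expectation, and (1) bounds them directly. Mutual information, the chain rule, the direct sum theorem and all conversions between distances then drop out.

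### 1.5 Our main results

**Theorem 1** *Let $k\ge2$, $n\ge6$ and $0<\epsilon<1/2$, and put $q=\lfloor n/2\rfloor-2$. Algorithms for* MAX *with error $\epsilon$ require, even on graphs without parallel edges,*

$$S\ \ge\ \bigl(1-H(\epsilon)\bigr)(k-1)q^2\quad\text{in one pass,}$$

$$S\ \ge\ \bigl(1-H(\tfrac14+\tfrac\epsilon2)\bigr)\frac{(k-1)q}{2P}\quad\text{in $P$ passes.}$$

*If edge multiplicities are $n^{O(1)}$, then* MAX *can be solved deterministically with $O(kn^2)$ bits in one pass, and with $O(\lceil kn/P\rceil\log n)$ bits in $P\ge2$ passes.*

Since $q\ge n/7$, the lower bounds are $\Omega(kn^2)$ and $\Omega(kn/P)$ for every fixed $\epsilon<1/2$. In [HRR98] they are claimed for sufficiently small $\epsilon$. The one-pass upper bound is a factor $\log n$ below the one stated there.

The ceiling matters only when $P>kn$. It cannot be dropped for arbitrarily large $P$, because naming the answer takes $\log n$ bits.

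## 2 Two lower bounds from communication complexity

**Bit-Vector Guessing.** A short list of guesses cannot approximate a random vector.

**Lemma 2** *Let $z$ be uniform in $\{0,1\}^N$, and let $\omega$ be independent of $z$. Let $g=g(\omega,z)\in\{0,1\}^N$ take at most $2^c$ values for each fixed $\omega$. If $\Pr[g_j\ne z_j]\le\eta$ for every $j$, where $0<\eta<1/2$, then $c\ge(1-H(\eta))N$.*

**Proof.** The function $\varphi(t)=\eta^t(1-\eta)^{N-t}$ is decreasing and convex. For each fixed vector $v$, the binomial theorem gives $\sum_z\varphi(\Delta(z,v))=1$. Summing over the possible values of $g$, we get $\sum_z\varphi(\Delta(z,g(\omega,z)))\le2^c$ for each $\omega$. Since $\mathbb E\,\Delta(z,g)\le\eta N$, Jensen's inequality yields

$$2^{-H(\eta)N}=\varphi(\eta N)\le\mathbb E\,\varphi(\Delta(z,g))\le2^{c-N}.\qquad∎$$

**Bit-Vector Disjointness.** A *$c$-bit protocol* assigns a *transcript* to each pair $x,y\in\{0,1\}^N$, depending on a random string $\rho$. For each fixed $\rho$ there are at most $2^c$ transcripts, and the pairs with a given transcript form a product set $X\times Y$. The transcript and $\rho$ determine the answer.

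**Lemma 3** *If a $c$-bit protocol decides whether $x\cap y=\emptyset$ with error $\epsilon<1/2$, then $c\ge(1-H(\frac14+\frac\epsilon2))N$.*

**Proof.** Choose $z,d\in\{0,1\}^N$ uniformly, independently of each other and of $\rho$. Run the protocol on the disjoint sets $x=z\cap d$ and $y=z\setminus d$. Let $g_j$ be a most likely value of $z_j$ given $\rho$, $d$ and the transcript. By Lemma 2 with $\omega=(\rho,d)$, it is enough to show that $\Pr[g_j\ne z_j]\le\frac14+\frac\epsilon2$ for each $j$.

Fix $j$, and condition on $\rho$ and on all bits of $d$ except $d_j$. For $a,b\in\{0,1\}$, let $p_{ab}(\tau)$ be the probability of transcript $\tau$ when $(x_j,y_j)$ is overwritten by $(a,b)$. The remaining bits of $x$ are independent of the remaining bits of $y$, because they come from disjoint parts of $z$. The pairs with transcript $\tau$ form a product set, so

$$p_{ab}(\tau)=\alpha_a(\tau)\,\beta_b(\tau)$$

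for some nonnegative $\alpha_a(\tau)$ and $\beta_b(\tau)$. Define the overlaps

$$M_{ab}=\sum_\tau\min\bigl(p_{00}(\tau),p_{ab}(\tau)\bigr).$$

If $d_j=1$, the two equally likely values of $z_j$ give the transcript distributions $p_{00}$ and $p_{10}$, so $g_j$ is wrong with probability $M_{10}/2$. If $d_j=0$, it is wrong with probability $M_{01}/2$. Its conditional error is therefore $(M_{10}+M_{01})/4$.

For a given $\tau$, put $\alpha=\min(\alpha_0,\alpha_1)$ and $\beta=\min(\beta_0,\beta_1)$. Since $(\alpha_0-\alpha)(\beta_0-\beta)\ge0$,

$$\min(p_{00},p_{10})+\min(p_{00},p_{01})=\alpha\beta_0+\alpha_0\beta\le\alpha_0\beta_0+\alpha\beta\le p_{00}+\min(p_{00},p_{11}).\tag{1}$$

Summing over $\tau$ gives $M_{10}+M_{01}\le1+M_{11}$.

Overwriting by $(0,0)$ always gives disjoint sets, and overwriting by $(1,1)$ always gives intersecting sets. The answer attached to each $\tau$ is wrong in one of these two experiments, so $M_{11}$ is at most the sum of their conditional error probabilities. Removing the conditioning, we get $\mathbb E\,M_{11}\le2\epsilon$, and hence $\Pr[g_j\ne z_j]\le(1+2\epsilon)/4$. ∎

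## 3 One pass versus many passes

A single graph serves for both lower bounds. Let $h=\lfloor n/2\rfloor=q+2$. Split each layer $V_i$ into halves $A_i$ and $B_i$, each numbered $1,\dots,h$, with one isolated node left over if $n$ is odd. Let $U$ be the set of the $(k-1)q^2$ possible edges that lead from one of the first $q$ nodes of some $A_i$ to one of the first $q$ nodes of $B_{i+1}$.

Call $y\subseteq U$ a *query* if, for each $i$, all edges of $y$ leaving $A_i$ have the same tail. Let $r_i$ be this tail, or node $1$ of $A_i$ if there is no such edge. *Mark* the heads of the edges of $y$, and also node $h$ of each $B_i$.

For $x\subseteq U$ and a query $y$, the stream $G(x,y)$ has two parts, each listed in a fixed order. The first consists of the edges of $x$. The second depends only on $y$, and consists of the edges

1. from every node of $A_i$ to $r_{i+1}$, for each $i<k$;
2. from every node of $B_i$ to every marked node of $B_{i+1}$, for each $i<k$;
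3. from $r_1$ to every node of $A_2$ other than $r_2$.

There are no parallel edges.

**Lemma 4** *In $G(x,y)$ the walk reaches $V_k$, and $u_k\in B_k$ if and only if $x\cap y\ne\emptyset$.*

**Proof.** The outdegree of $r_1$ is at least $h$, and every other node of $V_1$ has outdegree at most $q+1<h$. So $u_1=r_1$.

Suppose $u_i=r_i$ with $i<k$. Its out-neighbor $r_{i+1}$ has weight exactly $h$. A marked out-neighbor in $B_{i+1}$ has weight at least $h+1$, counting the edges from $B_i$ and from $r_i$. Any other out-neighbor has weight at most $q$.

An edge of $x$ leaving $r_i$ has a marked head exactly when it belongs to $y$. So the walk enters $B_{i+1}$ if $x\cap y$ has an edge leaving $A_i$, and moves to $r_{i+1}$ otherwise. Once in the $B$ halves it stays there to the end, since every node of $B_i$ with $i<k$ has out-neighbors, all of them in $B_{i+1}$. ∎

**Proof of Theorem 1.**

*One pass, lower bound.* Run the algorithm on a uniformly random $x\subseteq U$ and save its memory. For each $e\in U$, resume from this memory on the second part of $G(x,\{e\})$, and guess that $e\in x$ exactly when the output lies in $B_k$. By Lemma 4, each guess is wrong with probability at most $\epsilon$. For fixed $\rho$, the vector of guesses is a function of the $S$ saved bits. Lemma 2 gives $S\ge(1-H(\epsilon))|U|$.

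*Many passes, lower bound.* Restrict $x$ and $y$ to the $(k-1)q$ edges of $U$ whose tail is numbered $1$. Every such $y$ is a query. Run the algorithm on $G(x,y)$, and take as transcript the $2P$ memory contents at the ends of the two parts in each pass.

For fixed $\rho$, a given transcript occurs exactly when the first part produces its odd-numbered memory changes and the second part produces its even-numbered ones. The first condition involves only $x$ and the second only $y$. We thus have a $2PS$-bit protocol, which decides disjointness with error $\epsilon$ by Lemma 4. Lemma 3 gives the bound.

*One pass, upper bound.* Store the weight of each node, and one adjacency bit for each pair of nodes in consecutive layers. These $O(kn\log n+kn^2)=O(kn^2)$ bits determine the walk.

*Many passes, upper bound.* Add a virtual node $u_0$ pointing to all of $V_1$, leaving the weights unchanged. A *walk in $K$* moves repeatedly to the heaviest out-neighbor lying in the node set $K$, until there is none. Weights always refer to the whole graph. Two passes determine all walks in $K$: the first counts the weights of the nodes of $K$, and the second finds the heaviest out-neighbor in $K$ of each of them.

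List the nodes layer by layer, and cut the list into at most $\lfloor P/2\rfloor$ consecutive blocks of at most $\lceil3kn/P\rceil$ nodes. We spend two passes on each block in turn. With $L$ denoting $u_0$ together with the blocks already treated, we retain only the last two nodes $v,w$ of the walk in $L$ from $u_0$. For the first block we compute this walk directly.

To treat the next block $C$, compute the walk in $K=C\cup\{v,w\}$ from $v$, and retain its last two nodes. This is correct for three reasons.

- All layers before that of $w$ lie in $L$, so the walk in $L\cup C$ is unchanged as far as $v$.
- Its next node is $w$ or lies in $C$, because $w$ is the heaviest out-neighbor of $v$ in $L$.
- It then stays in $C$, because no node of $C\cup\{w\}$ has an out-neighbor in $L$.

After the last block, $w=u_k$.

For each node of $K$ we store a weight and a position in the next layer, which takes $O(\log n)$ bits. The pass number identifies $C$. It also identifies the layers of $v$ and $w$ up to one bit, since $w$ lies in the last layer that meets $L$ or in the layer before. The workspace is therefore $O(\lceil kn/P\rceil\log n)$. ∎

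## 4 Further work

1. The one-pass bounds now match up to a constant factor. For $2\le P\le kn$ a gap of $\log n$ remains. What is the exact order of the workspace?

2. Henzinger, Raghavan and Rajagopalan ask whether a constant number of passes helps for their *MAXNEIGHBOR*, *MAXTOTAL* and *MAXPATH* problems. We have not addressed that question.

3. Does a guessing argument as short as that of Lemma 3 give the optimal bound for disjointness with many players?
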